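\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\HN}{\mathsf{H}_N}
\DeclareMathOperator{\artanh}{artanh}

\title{Regular LDPC Codes of Fixed Degree Can Achieve Capacity\\ on a Markov Channel under MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori and Tanaka evaluated by the replica method the conditional entropy of $(l,r)$-regular low-density
parity-check (LDPC) codes on Markov channels. In their example the MAP threshold is slightly worse than the
Shannon threshold. We determine how small this loss can be. Consider a finite Markov channel that satisfies
their irreducibility assumption and has symmetric information rate $I<1$. For large $r$, the loss at rate $R$ is
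within constant factors of $(1-R)q^r$, where $q$ is the mean square bias of one input bit given the whole output.
Hence the loss is exactly zero at finite degree if $q=0$. On the channel with additive symmetric Markov noise, the
$(3,6)$ ensemble and every ensemble with $4\le l<r$ achieve capacity exactly under MAP decoding. Finally, for the
$(3,6)$ ensemble we give two channels with the same capacity and the same exponent for every integer moment of the
partition function, such that decoding succeeds on one and fails on the other.
\end{abstract}

\section{Introduction}
Sparse parity checks have a cost in rate. Gallager proved that LDPC codes of bounded check degree stay away from the
capacity of the binary symmetric channel (BSC) under any decoder~\cite{gallager}. His bound was extended to
symmetric memoryless channels by Burshtein et al.~\cite{bklm} and by Sason and Urbanke~\cite{su}, and to a class of
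finite-state channels by Grover and Chaturvedi~\cite{gc}. For ergodic additive noise, MacKay showed that capacity is
approached as the degrees grow~\cite{mackay}. Mori and Tanaka~\cite{mt}, extending work of Neri and
Skantzos~\cite{ns}, derived a replica formula for regular ensembles on general Markov channels. On the dicode
erasure channel (DEC)~\cite{ps} it gives the MAP threshold $0.63865$ for the $(3,6)$ ensemble, against the Shannon
threshold $0.64039$.

Capacity is known to be achievable with bounded degrees if the graph has variable nodes that are not transmitted.
This was predicted for MacKay--Neal (MN) codes by Kabashima et al.~\cite{kms}. It was proved for repeat-accumulate
codes on the erasure channel by Pfister et al.~\cite{psu}, for LDPC codes followed by a random sparse generator
matrix by Hsu and Anastasopoulos~\cite{ha}, and for MN codes by Kasai~\cite{kasai1}. The closest result to ours is
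also due to Kasai~\cite{kasai2}: spatially coupled MN codes of rate $3/\ell$, $\ell\ge4$, achieve the capacity of
additive symmetric Markov noise under belief propagation (BP).

We show that channel memory can take the place of the untransmitted nodes. All results concern the plain regular
ensemble of~\cite{mt}, of rate $R=1-l/r$, without puncturing, coupling or a random coset, under MAP decoding.
\begin{itemize}
\item Take a Markov channel with finite alphabets that satisfies the irreducibility assumption of~\cite{mt} and has
symmetric information rate $I<1$. Asymptotically, the conditional entropy per bit is at least
$[R-I+\frac12(1-R)q^r]^+$, and for large $r$ it is at most $[R-I+\frac32(1-R)q^r]^+$ (Theorem~\ref{thm:general}).
Here $q$ is the mean square bias of an input bit given the whole output. Channels with memory can have $q=0$ and $I>0$.
\item On additive symmetric Markov noise, the $(3,6)$ ensemble and all ensembles with $4\le l<r$ have conditional
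entropy exactly $[R-I]^+$ (Theorem~\ref{thm:noise}). No code of rate $R$ has less. Every rational rate in $(0,1)$
is covered.
\item For the $(3,6)$ ensemble, the exponents of the integer moments of the partition function, from which the replica
calculation starts, do not determine whether decoding succeeds (Theorem~\ref{thm:moments}).
\end{itemize}
We know of no earlier proof that an ordinary regular ensemble of fixed degree attains the capacity of a noisy
finite-state channel. Our lower bound adapts Gallager's argument to channels without symmetry. Our upper bounds follow
the typical-pairs method~\cite{mackay,aji}. The replica method is not used.

\section{Regular LDPC ensemble}
\subsection{Definitions}
Fix $2\le l<r$. The Tanner graph $\G$ has $N$ variable nodes with $l$ sockets each and $M=Nl/r$ check nodes with $r$
sockets each. The two sets of sockets are joined by a uniformly random bijection. Let $C\subseteq\mathbb F_2^N$ be
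the code, $X$ a uniformly random codeword and $Y$ the channel output. Since $|C|\ge2^{N-M}$,
\begin{equation}\label{eq:dom}
\Pr(X=x\mid\G)\le 2^{M-N}\,\mathbf 1\{x\in C\}.
\end{equation}
Entropies are in nats, and $R$ and $I$ are in bits. The quantity of interest is
\[
\HN:=\frac{H(X\mid Y,\G)}{N\ln2}.
\]
Let $h$ be the binary entropy function, $h_2:=h/\ln2$, $d(\cdot\|\cdot)$ the binary divergence, and $[a]^+:=\max\{a,0\}$. Put
\begin{equation}\label{eq:D}
D(m):=\ln2-h\Bigl(\frac{1-m}2\Bigr)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.
\end{equation}
The \emph{folded weight} of $c\in\mathbb F_2^N$ is $\min\{|c|,N-|c|\}/N$.

\subsection{Probability of being a codeword}
\begin{lemma}\label{lem:types}
Let $z$ be a labeling of the variable nodes by letters of a finite set $\mathcal Z$, with empirical distribution
$\nu$. For any $\varphi:\mathcal Z^r\to[0,\infty)$,
\[
\E\prod_a\varphi(z_{\partial a})\le(lN+1)^{|\mathcal Z|}\Bigl(\int\varphi\,\mathrm d\nu^{\otimes r}\Bigr)^M,
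\]
where $z_{\partial a}$ lists the labels at the sockets of check $a$.
\end{lemma}
\begin{proof}
The labels at the check sockets are distributed as $lN$ independent samples of $\nu$ conditioned on having type
$\nu$. This condition has probability at least $(lN+1)^{-|\mathcal Z|}$.
\end{proof}

For $0\le\delta\le1/2$ and $\lambda>0$, define
\begin{align}
g(\delta)&:=\sup_{0<\delta'\le1/2}\bigl\{\ln2-\ln(1+(1-2\delta')^r)-r\,d(\delta\|\delta')\bigr\},\label{eq:g}\\
\Gamma(\lambda)&:=\max_{z>0}\bigl\{\lambda\ln(ez/\lambda)-\ln\cosh z\bigr\}.\label{eq:Gamma}
\end{align}
The maximizer in~\eqref{eq:Gamma} solves $z\tanh z=\lambda$, and $\Gamma'(\lambda)=\ln(z/\lambda)>0$. The choice
$z=\sqrt\lambda$ gives
\begin{equation}\label{eq:Gsmall}
\Gamma(\lambda)\ge\frac\lambda2\ln\frac e\lambda .
\end{equation}
In particular $\Gamma$ is positive and increasing.

\begin{lemma}\label{lem:word}
Let $c$ have folded weight $\delta$, and put $m=1-2\delta$.
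\begin{enumerate}
\item[(a)] $\Pr(c\in C)\le(lN+1)e^{-Mg(\delta)}$. If $0<\delta<1/2$ and $u:=-\frac12\ln m$, then
$g(\delta)\ge\Gamma(ru)\ge\Gamma(r\delta)$.
\item[(b)] $\Pr(c\in C)\le(lN+1)e^{-Mh(\delta)}$.
\item[(c)] $\Pr(c\in C)=O(2^{-M})$, uniformly for $m\le N^{-1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the check sockets independent Bernoulli labels with mean $\delta'$, or with mean $1-\delta'$ if $|c|>N/2$. Then
$\Pr(c\in C)$ is the probability that all checks are even, given that the total weight is $l|c|$. All checks are even
with probability at most $((1+(1-2\delta')^r)/2)^M$. The total weight is $l|c|$ with probability at least
$e^{-lNd(\delta\|\delta')}/(lN+1)$. This proves the first claim of (a).

The parity of a Poisson variable of mean $u$ is Bernoulli$(\delta)$. Take $1-2\delta'=e^{-2z/r}$. Data processing
gives $d(\delta\|\delta')\le u\ln(ru/z)-u+z/r$, and substitution in~\eqref{eq:g} gives $g(\delta)\ge\Gamma(ru)$. Also
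$u\ge\delta$.

For (b), choose uniformly a labeling of weight $l|c|$ in which all checks are even, if there is one. By symmetry each
label has entropy $h(\delta)$, and $(r-1)M$ of the labels determine the others. So there are at most
$e^{(r-1)Mh(\delta)}$ such labelings, out of at least $e^{rMh(\delta)}/(lN+1)$ of that weight.

For (c), take $\delta'=\delta$. Then $(1+m^r)^M=O(1)$ because $r\ge3$. The total weight equals $l|c|$ with
probability $\Omega(N^{-1/2})$. Given that all checks are even, it is a sum of $M$ independent, uniformly
nondegenerate variables. It then equals $l|c|$ with probability $O(N^{-1/2})$ by the Kolmogorov--Rogozin inequality.
\end{proof}

\section{General Markov channel}
\subsection{The channel and its a posteriori distribution}
As in~\cite{mt}, a Markov channel has an output law $W(y\mid x,s)$, a state transition law $V(s'\mid y,x,s)$ and an
initial law $V_0$. The input is binary. We take the state space $\mathcal S$ and the output alphabet to be finite. Let
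$W_N(y\mid x)$ be the law of $N$ outputs given $N$ inputs. Put
\[
A_y(s,s'):=\frac12\sum_{x}W(y\mid x,s)V(s'\mid y,x,s),
\]
and $A_w:=A_{y_1}\cdots A_{y_k}$ for a word $w=y_1\cdots y_k$. Call a set of states \emph{live} if some infinite output
sequence can be emitted from each of its members. Let $\mathcal T_n\subseteq\mathcal S^{n+1}$ consist of the tuples
whose entries form a live set. We adopt the assumption of~\cite{mt}:
\begin{equation}\label{eq:irr}
\sum_yA_y^{\otimes(n+1)}\ \text{is irreducible on $\mathcal T_n$ for every } n\ge0 .
\end{equation}

The case $n=0$ says that the state chain is irreducible under independent uniform inputs. Let $P$ be the stationary,
and hence ergodic, law of the channel with such inputs. Write $\mu_y$ for the law under $P$ of $X_1,\dots,X_N$ given
$(Y_1,\dots,Y_N)=y$. By the Shannon--McMillan theorem, $-\frac1N\log_2\mu_Y(X)\to1-I$ in $P$-probability, where $I$
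is the symmetric information rate. With $\sigma_i:=(-1)^{X_i}$, define
\[
\xi_i:=\E_P[\sigma_i\mid Y_j,\ j\in\mathbb Z],\qquad q:=\E_P[\xi_0^2].
\]
The estimates $\xi_i^{(k)}:=\E_P[\sigma_i\mid Y_{i-k},\dots,Y_{i+k}]$ converge to $\xi_i$ in $L^2$. Subadditivity of
entropy gives $1-I\le\E_P\,h_2((1-\xi_0)/2)\le\E_P\sqrt{1-\xi_0^2}$, so that
\begin{equation}\label{eq:q}
q\le1-(1-I)^2 .
\end{equation}

\begin{lemma}\label{lem:transfer}
If a sequence of events concerning $(X,Y)$ has probability $o(1)$ under $P$, then it has probability $o(1)$ when $X$
is a random codeword of the ensemble.
\end{lemma}
\begin{proof}
By~\eqref{eq:dom} and Lemma~\ref{lem:word}(b), $X$ has folded weight $(1-m)/2$ with probability at most
$2(lN+1)e^{-NRD(m)}$. Hence $m\le N^{-1/3}$ with probability $1-o(1)$. For such words, $\Pr(X=x)=O(2^{-N})$ by
Lemma~\ref{lem:word}(c). The stationary law of the state is positive, so $W_N(y\mid x)=O(P(y\mid x))$.
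\end{proof}

The next lemma derives Kaijser's subrectangularity condition~\cite{kaijser} from~\eqref{eq:irr}, and then applies the
martingale method for contracting Markov chains~\cite{kr}.

\begin{lemma}\label{lem:conc}
There is $c_0>0$, depending only on the zero pattern and the smallest positive entry of the matrices $A_y$, such that
with $P$-probability $1-o(1)$ the output $y$ satisfies
\begin{equation}\label{eq:conc}
\mu_y\Bigl(\Bigl|\sum_ia_i(\sigma_i-\E_{\mu_y}\sigma_i)\Bigr|\ge Nz\Bigr)\le2e^{-c_0Nz^2}
\quad\text{for all } a\in\{\pm1\}^N,\ z\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be a maximal live set. List all pairs in $\mathcal F^2$, and apply~\eqref{eq:irr} to the tuple of
first entries and the tuple of second entries. This gives a nonempty word $v$ with $A_v>0$ on
$\mathcal F\times\mathcal F$. If row $s$ of $A_v^{|\mathcal S|}$ is nonzero, then $vvv\cdots$ can be emitted from $s$,
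and so $s\in\mathcal F$ by maximality. Let $w$ consist of $|\mathcal S|+1$ copies of $v$. The nonzero rows of $A_w$
are those indexed by $\mathcal F$. Each is a positive combination of all nonzero rows of $A_v^{|\mathcal S|}$, so they
have a common support. Choose $\kappa\in(0,1)$ below the ratio of the smallest positive entry of $A_w$ to the largest.

Given $y$, the sequence $S_1,(X_1,S_2),(X_2,S_3),\dots$ is a Markov chain whose future depends on the past only through
the current state. Across an occurrence of $w$ in $y$, the transition probability from $s$ to $s'$ is proportional to
$A_w(s,s')b(s')$, where $b$ is the likelihood of the later outputs. All feasible rows of this kernel dominate $\kappa$
times one probability vector. So the kernel contracts total variation by the factor $1-\kappa$.

Let $n(i,j)$ be the largest number of disjoint occurrences of $w$ in $y_{i+1}\cdots y_{j-1}$. Revealing step $i$ of the
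chain, $0\le i\le N$, changes the conditional mean of $\sum_ja_j\sigma_j$ by at most
\[
d_i:=2+2\sum_{j>i}(1-\kappa)^{n(i,j)},
\]
where the sum is extended over the infinite stationary output. From any state, $w$ occurs within the next
$|\mathcal S|+|w|$ outputs with probability bounded below. Hence the terms of the sum decay geometrically in
$L^2(P)$, and $\E_Pd_0^2$ is bounded in terms of the stated parameters. By the ergodic theorem,
$\sum_id_i^2\le N(\E_Pd_0^2+1)$ with probability $1-o(1)$. Azuma's inequality gives~\eqref{eq:conc}.
\end{proof}

\subsection{Conditional entropy}
\begin{theorem}\label{thm:general}
Let the channel satisfy~\eqref{eq:irr}, and let $I\le\bar I<1$. For all $2\le l<r$,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\HN\ge\bigl[R-I+\tfrac12(1-R)q^r\bigr]^+ .
\end{equation}
There is $r_0$, depending only on $c_0$ and $\bar I$, such that for all $r\ge r_0$ and $2\le l<r$,
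\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\HN\le\bigl[R-I+\tfrac32(1-R)q^r\bigr]^+ .
\end{equation}
In particular, if $q=0$ and $r\ge r_0$, then $\HN\to[R-I]^+$.
\end{theorem}

\begin{proof}[Proof of~\eqref{eq:lower}]
Since $\G\to X\to Y$ is a Markov chain,
\begin{equation}\label{eq:chain}
H(X\mid Y,\G)=H(X\mid\G)-I(X;Y)+I(\G;Y).
\end{equation}
The first term is at least $NR\ln2$. Next,
\[
I(X;Y)\le\E\ln\frac{W_N(Y\mid X)}{P(Y)}\le\E\ln\bigl(2^N\mu_Y(X)\bigr)+O(1)\le NI\ln2+o(N),
\]
by Lemma~\ref{lem:transfer} and $\mu_Y(X)\le1$. It remains to bound $I(\G;Y)$ from below.

Fix $k$ and $\beta\in(0,1)$, and set $\xi_i^{(k)}=0$ within distance $k$ of the two ends. Define
\[
L:=\sum_a\ln\Bigl(1+\beta\prod_{i\in\partial a}\xi_i^{(k)}\Bigr),\qquad
\bar L:=\E\bigl[(1+\Pi)\ln(1+\beta\Pi)\bigr],
\]
where $\Pi$ is a product of $r$ independent copies of $\xi_0^{(k)}$. Note that $|L|=O(N)$. By the ergodic theorem and
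Lemma~\ref{lem:transfer}, with probability $1-o(1)$ the type of $(X_i,\xi_i^{(k)})_i$ is within $o(1)$ of the law of
$(X_0,\xi_0^{(k)})$ under $P$.

The indicator of an even check is $(1+\prod_i\sigma_i)/2$. Use~\eqref{eq:dom}, and apply Lemma~\ref{lem:types} to this
indicator times $(1+\beta\prod_i\xi_i^{(k)})^{-s}$. For $\eta,s>0$, the probability that the type is as above and
$L\le M(\bar L-\eta)$ is then at most
\[
e^{o(N)}\Bigl[e^{s(\bar L-\eta)}\bigl(1-s\bar L+O(s^2)\bigr)\Bigr]^M .
\]
This tends to zero for small $s$.

Let $B$ be the event $|\sum_i\xi_i^{(k)}|\le\eta_NN$, where $\eta_N\to0$ so slowly that $\Pr(B)\to1$. We have shown that
$\E[L\mathbf 1_B]\ge M\bar L-o(N)$. If $\G$ is instead drawn independently of $Y$, Lemma~\ref{lem:types} gives
$\E e^{L\mathbf 1_B}\le1+e^{o(N)}(1+\eta_N^r)^M=e^{o(N)}$. The Donsker--Varadhan inequality now gives
$I(\G;Y)\ge M\bar L-o(N)$.

Let $\beta\to1$ and then $k\to\infty$. We have $\E\Pi=0$ and $\E\Pi^2\to q^r$. For $|v|\le1$,
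\[
(1+v)\ln(1+v)-v=v^2\int_0^1\frac{1-s}{1+sv}\,\mathrm ds\ge(2\ln2-1)v^2\ge\frac{\ln2}2\,v^2 .
\]
Since $M=(1-R)N$, \eqref{eq:chain} yields~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Let $\mathcal A$ be the set of pairs $(x,y)$ such that $y$ satisfies~\eqref{eq:conc} and the three numbers
\[
\frac1N\log_2\mu_y(x)+1-I,\qquad \frac1N\sum_i(-1)^{x_i},\qquad
\frac1N\sum_i(-1)^{x_i}\E_{\mu_y}\sigma_i-q
\]
are at most $\eta_N$ in absolute value. If $\eta_N\to0$ slowly enough, then $P(\mathcal A)\to1$. For the third number,
this follows from $\frac1N\sum_i\sigma_i\xi_i\to q$ and from
$\|\E_{\mu_Y}\sigma_i-\xi_i\|_2\le\|\xi_0^{(k)}-\xi_0\|_2$ for $k<i\le N-k$.

Put $\mathcal L:=\{x'\in C:(x',Y)\in\mathcal A\}$. By Lemma~\ref{lem:transfer}, $X\in\mathcal L$ with probability
$1-o(1)$. Jensen's inequality then gives
\begin{equation}\label{eq:list}
H(X\mid Y,\G)\le\ln\bigl(1+\E[\,|\mathcal L|\,\mathbf 1\{X\in\mathcal L\}]\bigr)+o(N).
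\end{equation}
Choose $\delta_0\in(0,1/2)$, depending only on $\bar I$, with $h(\delta_0)\le(1-\bar I)/4$ and $m_0:=1-2\delta_0\ge q$.
This is possible by~\eqref{eq:q}. We divide the list according to the overlap $m=\frac1N\sum_i(-1)^{X_i+x_i'}$, which
takes $N+1$ values.

\emph{Overlaps $|m|\ge m_0$.} Here $X+x'$ is a codeword of folded weight $\delta\le\delta_0$. By
Lemma~\ref{lem:word}(a), the expected number of these has exponent at most $h(\delta)-\frac lrg(\delta)$. If
$l/r\le(1-I)/2$, this is at most $h(\delta_0)\le(R-I)\ln2$.

Suppose $l/r>(1-I)/2$. For $\delta\ge1/r$, \eqref{eq:Gsmall} gives
$\frac lrg(\delta)\ge\frac lr\Gamma(1)\ge(1-I)/4\ge h(\delta)$. For $0<\delta<1/r$ it gives
\[
\frac lrg(\delta)\ge\frac{l\delta}2\ln\frac e{r\delta}\ge(1+\ln r)\,\delta\ln\frac e{r\delta}
\ge\delta\ln\frac e\delta\ge h(\delta),
\]
provided $(1-\bar I)r\ge4(1+\ln r)$. So for large $r$ these overlaps contribute an exponent of at most $[R-I]^+\ln2$.

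\emph{Overlaps $|m|<m_0$.} Fix $(x,y)\in\mathcal A$, and apply~\eqref{eq:conc} with $a_i=(-1)^{x_i}$. The number of
words $x'$ with $(x',y)\in\mathcal A$ and overlap $m$ is at most
\[
\exp N\{(1-I)\ln2-c_0(m-q)^2+o(1)\}.
\]
For each of them, Lemma~\ref{lem:types} with the labels $(x_i,x_i')$ gives
\[
\Pr(x,x'\in C)\le(lN+1)^4\,4^{-M}(1+|m|^r+2\eta_N^r)^M .
\]
By~\eqref{eq:dom} and $l/r<1$, the contribution to the expectation in~\eqref{eq:list} has exponent at most
\[
(R-I)\ln2+(1-R)\bigl\{|m|^r-c_0(m-q)^2\bigr\}.
\]
Let $r$ be so large that $r^2m_0^{r-2}\le c_0/20$. Taylor's formula at $q$ bounds the expression in braces by
\[
q^r+rq^{r-1}(m-q)-\frac{c_0}2(m-q)^2\le q^r\Bigl(1+\frac{r^2q^{r-2}}{2c_0}\Bigr)\le1.025\,q^r\le\frac{3\ln2}2\,q^r .
\]
The two cases and~\eqref{eq:list} prove~\eqref{eq:upper}.
\end{proof}

On the DEC with erasure probability $\epsilon$, an input bit is either determined by the output or uniform. One has
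$I=1-2\epsilon^2/(1+\epsilon)$ and $q=1-4\epsilon^2/(1+\epsilon)^2$, and $r_0$ is uniform for $\epsilon$ in a compact
subset of $(0,1)$. So the loss observed in~\cite{mt} is positive at every degree, and at rate $1/2$ it decays like
$(0.390\ldots)^r$. At the $(3,6)$ threshold reported there, $I-R\approx0.0022$ and $(1-R)q^6\approx0.0018$.

If the stationary law of the output given the input is unchanged when all inputs are complemented, then $q=0$. With a
stationary initial state, $q=0$ also means that the channel detector sends uniform messages, so BP never leaves its
initial condition. Thus the loss under MAP decoding vanishes only on channels where unaided BP cannot start.

\section{Symmetric Markov noise}
We now give explicit degrees for the simplest additive channel with $q=0$. Let $e_1,e_2,\dots$ be independent
Bernoulli$(p)$ bits with $0<p<1/2$, and let
\[
Y_i=X_i+S_i,\qquad S_i=S_{i-1}+e_i,\qquad S_0=0
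\]
over $\mathbb F_2$. All $A_y$ are positive, so~\eqref{eq:irr} holds. The capacity is $I=1-h_2(p)$. With
$(\Delta x)_i:=x_i+x_{i-1}$ and $x_0:=0$, we have $\Delta Y=\Delta X+e$. Using $C$ on this channel is therefore the same
as using $\Delta C$ on the BSC$(p)$.

\subsection{The number of competing codewords}
For $\delta,p\in[0,1/2]$, define
\begin{align*}
J(\delta,\omega)&:=\delta\,h\Bigl(\frac\omega{2\delta}\Bigr)+(1-\delta)\,h\Bigl(\frac\omega{2(1-\delta)}\Bigr),\\
F(\delta,p)&:=\max_{0\le\omega\le2\min\{\delta,p\}}\{J(\delta,\omega)+J(p,\omega)-h(\omega)\}.
\end{align*}
Here $J(\delta,\omega)$ is the conditional entropy of one Bernoulli$(\delta)$ bit given another that differs from it with
probability $\omega$. Hence $J(\delta,\omega)\le\min\{h(\delta),h(\omega)\}$, and
\begin{equation}\label{eq:J}
J(\delta,\omega)=h(\omega)+D(m)-yD(m/y),\qquad m=1-2\delta,\quad y=1-\omega .
\end{equation}
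The function $F$ is continuous, $F(\delta,p)\le\min\{h(\delta),h(p)\}$, and $F(1/2,p)=h(p)$.

Call a word \emph{typical} if its weight is within $N^{2/3}$ of $pN$.

\begin{lemma}\label{lem:count}
The expected number of $c\in C$ of folded weight $\delta$ such that both $e$ and $e+\Delta c$ are typical is at most
$\exp N\{F(\delta,p)-\frac lrg(\delta)+o(1)\}$, uniformly in $\delta$.
\end{lemma}
\begin{proof}
By counting runs, at most $e^{NJ(\delta,\omega)+o(N)}$ words $c$ have folded weight $\delta$ and $|\Delta c|=\omega N$. A
typical $e$ has at most $e^{NJ(p,\omega)+o(N)}$ typical words at distance $\omega N$. By permutation symmetry, $e$ and
$e+\Delta c$ are both typical with probability at most $e^{N(J(p,\omega)-h(\omega))+o(N)}$. Only
$\omega\le2\min\{\delta,p\}+o(1)$ can occur, and the excess is absorbed in the error terms by uniform continuity.
Multiply these bounds with Lemma~\ref{lem:word}(a) and sum over $\omega$.
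\end{proof}

We need $F(\delta,p)\le\frac lrg(\delta)$ when $h_2(p)=l/r$. There is no slack at $\delta=0$ or $\delta=1/2$. We obtain
the inequality by comparing derivatives with respect to the entropy of the noise.

\begin{lemma}\label{lem:key}
Let $0<\delta,p<1/2$, $u=-\frac12\ln(1-2\delta)$ and $t=h_2(p)$. Then $0<\partial F/\partial t<\ln2$, and
\[
F(\delta,p)\le t\,\Gamma(4u/t).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an entropy bound.} Put $T(z):=2z/\sinh2z$. We claim that
\begin{equation}\label{eq:T}
T(z)\ge1-D(\tanh z)/\ln2 .
\end{equation}
With $v=\tanh z$, we have $T(z)=(1-v^2)\artanh(v)/v=1-\sum_{k\ge1}2v^{2k}/(4k^2-1)$. By~\eqref{eq:D}, the left side
of~\eqref{eq:T} minus the right side is
\[
\sum_{k\ge1}\frac{v^{2k}}{2k-1}\Bigl(\frac1{2k\ln2}-\frac2{2k+1}\Bigr).
\]
The first coefficient is positive, the others are negative, and their sum is zero. This proves~\eqref{eq:T}.

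\emph{Step 2: the derivative of $F$.} Put $m=1-2\delta$ and $\mu=1-2p$. By~\eqref{eq:J}, $F$ is the maximum over
$y\in[\max\{m,\mu\},1]$ of
\[
h(y)+D(m)-yD(m/y)+D(\mu)-yD(\mu/y).
\]
The derivative in $y$ is $\ln\frac{1-y}y-\frac12\ln(1-m^2/y^2)-\frac12\ln(1-\mu^2/y^2)$. It decreases strictly from
$+\infty$ to $-\infty$. The maximizer is therefore interior, is smooth in $\mu$, and satisfies
\begin{equation}\label{eq:stat}
(1-y)/y=\sqrt{1-m^2/y^2}\,\sqrt{1-\mu^2/y^2}.
\end{equation}
Write $\mu=\tanh\gamma$ and $\mu/y=\tanh((1+\theta)\gamma)$ with $\theta>0$. Since $D'=\artanh$, we have
$\partial F/\partial\mu=-\theta\gamma$ and $\mathrm dt/\mathrm d\mu=-\gamma/\ln2$. Hence
\[
\partial F/\partial t=\theta\ln2 .
\]
Equation~\eqref{eq:stat} becomes $\sqrt{1-m^2/y^2}=\sinh(\theta\gamma)/\sinh\gamma$, so $\theta<1$. Put
$a=(1+\theta)\gamma$ and $b=(1-\theta)\gamma$. Solving for $m$ with $\sinh^2\gamma-\sinh^2(\theta\gamma)=\sinh a\sinh b$
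and $y=\tanh\gamma/\tanh a$ gives
\[
2u=-\ln m=\Lambda(\theta):=\frac12\ln\frac{\sinh a}{\sinh b}-\ln\frac{\cosh a}{\cosh\gamma}.
\]

\emph{Step 3: a bound on $\theta$.} Regard $\Lambda$ as a function of $\theta\in[0,1)$ with $\gamma$ fixed. Then
$\Lambda(0)=0$. With $\rho:=\sinh a/\sinh b$, the addition formula for $\sinh2\gamma=\sinh(a+b)$ gives
\[
\Lambda'(\theta)=\frac\gamma2(\coth a+\coth b-2\tanh a)
=\frac{T(\gamma)}4\Bigl(\rho+\frac1\rho+\frac{2\cosh b}{\cosh a}\Bigr).
\]
Let $s=a-b$. Then $\cosh b/\cosh a\ge e^{-s}$, and $\rho=\cosh s+\coth b\,\sinh s\ge\cosh s+a/b-1$. Therefore
\begin{align*}
\rho+\frac1\rho+\frac{2\cosh b}{\cosh a}-0.7\Bigl(3+\frac ab\Bigr)
&\ge0.3\rho+\frac1\rho+0.35e^s+2.35e^{-s}-2.8\\
&\ge2\sqrt{0.3}+2\sqrt{0.8225}-2.8>0 .
\end{align*}
Now $3+a/b=2+2/(1-\theta)$ and $0.7>\ln2$, and $T(\gamma)\ge t$ by~\eqref{eq:T}. With $\psi(\theta):=\theta-\ln(1-\theta)$,
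this says $\Lambda'\ge\frac12t\,\psi'\ln2$. Integration gives
\begin{equation}\label{eq:psi1}
4u/t\ge\psi(\theta)\ln2 .
\end{equation}

\emph{Step 4: the derivative of the bound.} Let $\lambda=4u/t=z\tanh z$. Then
\[
\frac\partial{\partial t}\bigl[t\,\Gamma(4u/t)\bigr]=\Gamma(\lambda)-\lambda\Gamma'(\lambda)
=\lambda-\ln\cosh z=D(\tanh z)=:\tilde\theta\ln2 .
\]
As functions of $z$, both $\lambda$ and $\tilde\theta$ vanish at $z=0$. By~\eqref{eq:T},
\[
\frac{\mathrm d\lambda}{\mathrm d\tilde\theta}=\Bigl(1+\frac1{T(z)}\Bigr)\ln2
\le\Bigl(1+\frac1{1-\tilde\theta}\Bigr)\ln2 .
\]
Hence $4u/t\le\psi(\tilde\theta)\ln2$. Comparison with~\eqref{eq:psi1} gives $\theta\le\tilde\theta$. So
$t\,\Gamma(4u/t)-F$ is nondecreasing in $t$. It is at least $-t\ln2$, and letting $t\to0$ shows that it is nonnegative.
\end{proof}

\subsection{Numerical calculation for the $(3,6)$ ensemble}
Lemma~\ref{lem:key} will cover $l\ge4$. For the $(3,6)$ ensemble, convexity reduces the inequality to a few evaluations
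of logarithms.

\begin{lemma}\label{lem:36}
Let $r=6$ and $h_2(p)=1/2$. Then $F(\delta,p)\le\frac12g(\delta)$ for all $\delta\in[0,1/2]$.
\end{lemma}
\begin{proof}
Note that $p<1/9$.

\emph{Case $\delta\le0.0125$.} Since $\delta<e/216$, Lemma~\ref{lem:word}(a) and~\eqref{eq:Gsmall} give
$F\le\delta\ln\frac e\delta\le\frac32\delta\ln\frac e{6\delta}\le\frac12g(\delta)$.

\emph{Case $\delta\ge0.2$.} Here $m\le0.6$. The choice $\delta'=\delta$ in~\eqref{eq:g} gives
$\frac12g\ge\frac12(\ln2-m^6)>0.323$. For $\omega\le0.14$, the function maximized in $F$ is at most
$J(p,\omega)\le J(1/9,\omega)\le J(1/9,0.14)<0.319$. For $\omega>0.14$, by~\eqref{eq:D} and~\eqref{eq:J}, it is at most
\[
h(p)-\frac\omega{1-\omega}\cdot\frac{m^2}2\le\frac{\ln2}2-0.08\,m^2\le\frac{\ln2-m^6}2 .
\]

\emph{Case $0.0125\le\delta\le0.2$.} By Lemma~\ref{lem:key}, $F(\delta,p)\le F(\delta,1/9)$. The sum
$F(\delta,1/9)+h(\delta)+h(1/9)$ is the entropy of four bits of even parity with means $\delta,\delta,1/9,1/9$: take two
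pairs that are independent given their common difference. By Gibbs' inequality, for any $a,b>0$ this entropy is at most
\[
\ln\bigl((1+a^2)(1+b^2)+4ab\bigr)-2\delta\ln a-\tfrac29\ln b .
\]
The choice $\delta'=x/(1+x)$ in~\eqref{eq:g} gives $g\ge6h(\delta)+6\delta\ln x-\ln(1+15x^2+15x^4+x^6)$. Thus
$F-\frac12g\le\alpha+\beta\delta-4h(\delta)$, where $\beta=-\ln(a^2x^3)$ and
\[
\alpha=\ln\bigl((1+a^2)(1+b^2)+4ab\bigr)+\tfrac12\ln(1+15x^2+15x^4+x^6)-\tfrac29\ln b-h(\tfrac19).
\]
This bound is convex in $\delta$, so it suffices to check the endpoints of an interval. In the table, $\alpha$, $\beta$
and $\alpha+\beta\delta$ are rounded up, and $4h(\delta)$ is rounded down.
\[
\begin{array}{c|ccc|cc|c|c}
\text{endpoints}&a&b&x&\alpha&\beta&\alpha+\beta\delta&4h(\delta)\\\hline
0.0125,\ 0.045&0.04&0.32&0.075&0.0896&14.21&0.2673,\ 0.7291&0.2687,\ 0.7340\\
0.045,\ 0.11&0.14&0.25&0.13&0.2755&10.06&0.7282,\ 1.3821&0.7340,\ 1.3860\\
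0.11,\ 0.2&0.30&0.19&0.225&0.6191&6.89&1.3770,\ 1.9971&1.3860,\ 2.0016
\end{array}
\]
In every row $\alpha+\beta\delta<4h(\delta)$ at both endpoints.
\end{proof}

\subsection{Achieving capacity}
\begin{theorem}\label{thm:noise}
Let $4\le l<r$ or $(l,r)=(3,6)$. On symmetric Markov noise with any $0<p<1/2$,
\[
\lim_{N\to\infty}\HN=[R-I]^+,\qquad I=1-h_2(p).
\]
If $R<I$, then with probability $1-o(1)$ the codeword can be recovered exactly for odd $r$, and up to complementation of
all its bits for even $r$.
\end{theorem}
\begin{proof}
Let $h_2(p_0)=l/r$. If $l\ge4$ and $0<\delta<1/2$, Lemmas~\ref{lem:key} and~\ref{lem:word}(a) give
\[
F(\delta,p_0)\le\frac lr\,\Gamma\Bigl(\frac{4ru}l\Bigr)\le\frac lr\,\Gamma(ru)\le\frac lr\,g(\delta).
\]
The inequality $F(\delta,p_0)\le\frac lrg(\delta)$ also holds at the endpoints, since $g(0)\ge0$ and $g(1/2)\ge\ln2$. For
$(3,6)$ it is Lemma~\ref{lem:36}. Using $0<\partial F/\partial t<\ln2$, we obtain for every $p$
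\begin{equation}\label{eq:final}
F(\delta,p)-\tfrac lrg(\delta)\le F(\delta,p)-F(\delta,p_0)\le[h(p)-h(p_0)]^+=[R-I]^+\ln2 .
\end{equation}
Let $\mathcal L$ be the list of $x'\in C$ for which $\Delta(Y+x')$ is typical. It contains $X$ with probability $1-o(1)$,
so~\eqref{eq:list} applies. Lemma~\ref{lem:count} and~\eqref{eq:final} give $\limsup\HN\le[R-I]^+$. The reverse bound
is~\eqref{eq:lower}.

Now let $R<I$, that is, $p<p_0$. For $l\ge3$ there is $\delta_0\in(0,1/r)$ such that the minimum distance exceeds
$\delta_0N$ with probability $1-o(1)$~\cite{gallager,ru}. For odd $r$, no codeword has weight above $(1-1/r)N$. For even
$r$, the code is closed under complementation. So with probability $1-o(1)$ no codeword has folded weight in
$(0,\delta_0]$. On $[\delta_0,1/2]$, the middle term of~\eqref{eq:final} is continuous and strictly negative. By
Lemma~\ref{lem:count}, with probability $1-o(1)$ the list contains only $X$ and possibly, for even $r$, its complement.
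\end{proof}

For even $r$, the ambiguity is removed by sending only codewords with $x_1=0$. In particular, the MAP threshold of the
$(3,6)$ ensemble on this channel is exactly the Shannon threshold $h_2^{-1}(1/2)=0.11002\ldots$.

The theorem transfers to other channels. Among binary-input symmetric memoryless channels of a given capacity, the BSC
gives the least mutual information for every law of the input block~\cite{sasoglu}. So the same ensembles have
$\HN\to[R-I]^+$ whenever $\Delta X$ is observed through any such channel of capacity $I\in(0,1)$. One example is the DEC
with the sign of its output discarded, where the MAP threshold is exactly $\epsilon=l/r$.

However, no single pair $(l,r)$ serves all channels with $q=0$. Take a BSC whose capacity exceeds $R$ so slightly that the
bound~\eqref{eq:lower} is positive. Add independent symmetric Markov noise with a very small flip probability. The new
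channel has $q=0$ and $I>R$, and its conditional entropy is at least that of the BSC.

\section{Integer moments}
The calculation in~\cite{mt} begins with the partition function $Z=\sum_{x\in C}W_N(Y\mid x)$ and the exponents
\[
\phi(n):=\lim_{N\to\infty}\frac1N\ln\E[Z^n],\qquad n=0,1,2,\dots
\]
The expectation is over both the graph and the output. The target is $\E\ln Z=H(X\mid Y,\G)-H(Y\mid X)$. It is well known
that continuation from integer $n$ need not be unique~\cite{vhp}. We show that two actual channels share the whole sequence
$\phi(n)$ while their targets differ.

In this section $(l,r)=(3,6)$, and $\omega(N)$ denotes a quantity growing faster than $N$. For
$\mathcal E\subseteq\{1,\dots,N\}$, let $\mathcal V_{\mathcal E}$ be either the space of words $c$ supported on
$\mathcal E$, or the space of words $c$ with $\Delta c$ supported on $\mathcal E$. In both cases a word of
$\mathcal V_{\mathcal E}$ is determined by its values on $\mathcal E$. Let $K(\G)$ be the mean of
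$\dim(C\cap\mathcal V_{\mathcal E})$ when $\mathcal E$ contains each index independently with probability $1/3$.

\begin{lemma}\label{lem:super}
In both cases, for every $\eta>0$, $\Pr(K(\G)>4\eta N)\le e^{-\omega(N)}$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the event that $\G$ contains a matching that covers all but at most $\eta N$ variables of $\mathcal E$.

The BP threshold of the $(3,6)$ ensemble on the erasure channel is $0.429\ldots>1/3$~\cite{ru}. Regard $\mathcal E$ as a
set of erasures. There is $k$ such that a variable whose neighborhood of radius $2k$ is a tree is still erased after $k$
rounds with probability at most $\eta^2/2$. Each recovered variable is recovered by its own check, which defines a
matching. So if at most $\eta^2N/2$ variables have a cycle in that neighborhood, Markov's inequality gives
$\Pr(\mathcal M\mid\G)\ge1-\eta$.

Any other graph contains $n_0=\Omega(N)$ disjoint cycles of bounded length, and we may assume that they have at most
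$3N/2$ edges in total. There are $O(N^j)$ possible cycles with $j$ edges. Any $i\le3N/2$ given edges are present with
probability at most $(2/(3N))^i$. Such graphs therefore have probability at most $O(1)^{n_0}/n_0!=e^{-\omega(N)}$.

Next fix $\mathcal E$. On $\mathcal M$, the graph joins a set $A$ of sockets at distinct variables of $\mathcal E$ onto a
set $B$ of sockets at distinct checks, with $|A|\ge|\mathcal E|-\eta N$. There are at most $64^N$ choices of $(A,B)$. Fix
one, and condition on the event that $A$ is joined onto $B$ and on all other edges. The bijection from $A$ to $B$ is then
uniform. Let $\mathcal V'\subseteq\mathcal V_{\mathcal E}$ consist of the words that vanish at the unmatched variables of
$\mathcal E$. Its codimension is at most $\eta N$.

A $j$-tuple of words of $\mathcal V'$ is determined by the labeling $A\to\mathbb F_2^j$ that it induces. If all $j$ words
are codewords, then the label at each socket of $B$ is dictated by the other sockets of its check, whose edges are fixed.
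The probability of this is at most the reciprocal of the number of labelings of the same type. Summing over labelings gives
$\E|C\cap\mathcal V'|^j\le(N+1)^{2^j}$. Consequently
\[
\Pr\bigl(\mathcal M,\ \dim(C\cap\mathcal V_{\mathcal E})>2\eta N\bigr)\le64^N(N+1)^{2^j}2^{-j\eta N}.
\]
As $j$ is arbitrary, this is $e^{-\omega(N)}$, uniformly in $\mathcal E$. By Markov's inequality, outside a set of graphs of
probability $e^{-\omega(N)}$, this event has conditional probability at most $\eta$ given $\G$. For a graph in neither
exceptional set, $K(\G)\le2\eta N+(\eta+\eta)N$.
\end{proof}

We use the following inequality of Samorodnitsky~\cite{sam}. Let $f\ge0$ be a function on $\mathbb F_2^N$, let
$f_p(y):=\E f(y+e)$, and let $n\ge1$ be an integer. With norms taken under the uniform measure,
\begin{equation}\label{eq:sam}
\ln\|f_p\|_{n+1}\le\E_{\mathcal E}\ln\|f^{\mathcal E}\|_{n+1}.
\end{equation}
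Here $f^{\mathcal E}$ is the average of $f$ over the coordinates in $\mathcal E$, and $\mathcal E$ contains each index
independently with probability $\epsilon_n:=-\frac1n\log_2(p^{n+1}+(1-p)^{n+1})$.

\begin{theorem}\label{thm:moments}
Let $(l,r)=(3,6)$ and $p=0.11$. The BSC$(p)$ and symmetric Markov noise with parameter $p$ have the same capacity and the
same $H(Y\mid X)$. On both channels,
\[
\phi(n)=\ln\bigl(p^{n+1}+(1-p)^{n+1}\bigr)\qquad\text{for every integer } n\ge0 .
\]
Nevertheless $\HN\to0$ on the Markov noise channel, while $\liminf\HN>0.012$ on the BSC.
\end{theorem}
\begin{proof}
We have $0.4999<h_2(0.11)<0.5$, so Theorem~\ref{thm:noise} gives $\HN\to0$ for Markov noise. The BSC has $q=0.78^2$,
and~\eqref{eq:lower} gives $\liminf\HN\ge0.78^{12}/4-0.0001>0.012$.

The case $n=0$ of the moment formula is trivial, so let $n\ge1$. Since $Z\ge W_N(Y\mid X)$, we have
$\E[Z^n\mid\G]\ge2^{-nN\epsilon_n}$.

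For the upper bound, let $f$ be the indicator of $C$ for the BSC, and of $\Delta C$ for Markov noise. In both cases
$\E[Z^n\mid\G]=2^N|C|^{-1}\|f_p\|_{n+1}^{n+1}$. Put $k=\dim(C\cap\mathcal V_{\mathcal E})$, with the corresponding choice of
$\mathcal V_{\mathcal E}$. The function $f^{\mathcal E}$ takes only the values $0$ and $2^{k-|\mathcal E|}$, and its mean is
$|C|2^{-N}$. Hence
\[
2^N|C|^{-1}\|f^{\mathcal E}\|_{n+1}^{n+1}=2^{n(k-|\mathcal E|)}.
\]
Now $\epsilon_n\le\epsilon_1=-\log_20.8042<1/3$, and $k$ increases with $\mathcal E$. So~\eqref{eq:sam} gives
\[
\E[Z^n\mid\G]\le2^{-nN\epsilon_n}\,2^{nK(\G)} .
\]
By Lemma~\ref{lem:super}, $\E\,2^{nK(\G)}\le2^{4n\eta N}+2^{nN}e^{-\omega(N)}$ for every $\eta>0$. Therefore
$\phi(n)=-n\epsilon_n\ln2$.
\end{proof}

In~\cite{mt} the law of $Y$ is normalized by $2^{NR}$ instead of $|C|$. This multiplies $\E[Z^n\mid\G]$ by
$|C|2^{-NR}\in[1,2^N]$, whose mean is $e^{o(N)}$ by Lemma~\ref{lem:word}(b). The same proof then gives the same $\phi(n)$.

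Theorem~\ref{thm:moments} does not contradict the replica symmetric formula, which also retains saddle points that are not
dominant at integer $n$. It shows that no rule applied to the values $\phi(0),\phi(1),\dots$ can give the conditional
entropy on all Markov channels, even when the capacity and $H(Y\mid X)$ are supplied as well.

We leave open whether Theorem~\ref{thm:noise} holds for $l=3$ and every $r$, and what the exact constant is in
Theorem~\ref{thm:general}.

\end{document}
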